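\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\ua}{\underline{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decision Rules Realizable by Agreement and Disagreement Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of communicating agents that answers some inputs with a cascade of opinion formation, and rejects the others, implements a decision rule. For nonlinear opinion dynamics with attention feedback, local analysis describes this rule as a threshold on a centrality-weighted sum of the inputs. In this work we determine exactly which rules identical agents can realize on a suitably chosen, possibly very large, undirected and unweighted graph. We consider rules that are symmetric in the two options and prescribed on disjoint compact sets, for small inputs applied to a network near rest. Competitive agents realize every such rule. Cooperative agents realize a rule if and only if it satisfies one domination condition. In particular, they can agree on the parity of an odd number of binary inputs. We further prove that in both regimes it is PSPACE-hard to decide whether a given constant input triggers a cascade from rest.
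\end{abstract}

\section{Introduction}

An autonomous team must often commit as a whole to one of two options on the basis of what a few of its members sense. Which measurements call for a commitment depends on the task. A team may need to wait for a quorum of sensors, to ignore an implausibly large reading, or to react to one particular pattern of conflicting readings. Before tuning a distributed decision mechanism for such a task, a designer needs to know whether the mechanism can perform it at all.

We study this question for the nonlinear opinion dynamics with attention feedback of \cite{BFL,FBPL}, reviewed in \cite{LBF}. In this model opinions raise attention and attention amplifies opinions, so that a small input can set off a network-wide cascade. Bizyaeva, Sorochkin, Franci and Leonard \cite{BSFL} asked which distributed inputs do so. For resting attention close to its critical value, they linked the onset of a cascade to a saddle-node bifurcation in the projection of the input onto a centrality eigenvector. Their simulations suggested that a threshold persists across networks and for larger inputs. Later work obtained conditional decisions by adding individually weighted modulatory interactions \cite{MM}, and reproduced the linear threshold model with nonnegative opinions and heterogeneous agents \cite{Bel}. To our knowledge, the set of rules available to the homogeneous model of \cite{BSFL} has not been determined.

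We determine this set for rules that are symmetric in the options and prescribed on disjoint compact sets, with small inputs and a network that starts near rest (Theorem~\ref{thm:main}). Under competition every rule is realizable. Under cooperation there is exactly one obstruction: if an input $\beta$ triggers a cascade, then every input $\beta'\ge|\beta|$ must trigger agreement on the positive option. The agents' parameters, including their attention range relative to the critical attention, are fixed in advance. We design only the graph, which may be very large, and scale the attention threshold with the input. The cascade reaches every agent, and the decision tolerates small time-varying disturbances on all agents. We then prove that predicting whether a constant input triggers a cascade from rest is PSPACE-hard, even under cooperation (Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently computable refinement of centrality can therefore decide this question on all graphs.

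The closest expressivity results concern other reciprocal systems with adjustable weights. Continuous-time symmetric Hopfield networks simulate space-bounded computation \cite{SO}, and resistor networks with diodes and amplifiers approximate continuous functions \cite{SM}. From these works we borrow the idea of suppressing feedback by a hierarchy of scales. Here all edges have the same weight, and under cooperation there is no inhibitory coupling, so negation has to come from attention. We also use the reduction of groups of agents to single nodes, as in \cite{BFL}, and a clocked simulation with two registers, as in \cite{Bra}.

Section~\ref{sec:model} defines the model and decision rules, and Section~\ref{sec:scale} introduces our rescaling. We solve an idealized feedforward problem in Section~\ref{sec:tree} and characterize the realizable rules in Section~\ref{sec:main}. Hardness is proved in Section~\ref{sec:hard}.

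\section{Opinion Dynamics Model}\label{sec:model}

Let $G$ be a connected, simple, undirected graph on $N_a\ge2$ agents with adjacency matrix $A$. We write $l\sim i$ for adjacent agents. The opinion $x_i$ and attention $u_i$ of agent $i$ evolve as in \cite{BSFL}:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_i&=-dx_i+u_i\tanh\Big(\alpha x_i+\gamma\sum_{l\sim i}x_l\Big)+b_i,\\
\tau_u\dot u_i&=-u_i+S_u\Big(x_i^2+\sum_{l\sim i}x_l^2\Big).
\end{aligned}
\end{equation}
Here $d,\tau_u>0$, $\alpha\ge0$, and $b_i$ is an input. The agents are \emph{cooperative} if $\gamma>0$ and \emph{competitive} if $\gamma<0$. We put $s=\operatorname{sign}\gamma$. With constant attention, the neutral state loses stability at $u_c=d/\lambda_{max}(\alpha\mathcal I+\gamma A)$. The feedback is the Hill function $S_u(y)=u_c\,h(y/y_{th})$, where $y_{th}>0$ and
\[
h(y)=\ua+(\bar a-\ua)\frac{y^n}{1+y^n},\qquad 0<\ua<1<\bar a,\quad n\ge1.
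\]
Thus attention ranges between $\underline u=\ua u_c$ and $\bar u=\bar a u_c$. The \emph{rest state} is $\mathbf x=\mathbf 0$, $\mathbf u=\underline u\mathbf 1$. Throughout, $d,\tau_u,\alpha,\gamma,n,\ua,\bar a$ are arbitrary but fixed.

A vector $\beta\in\R^m$ of measurements is delivered to $m$ agents, called \emph{sensors}, one entry to each. We write $(\beta,\mathbf 0)$ for its extension by zero to all agents. Inequalities and absolute values of vectors are entrywise.

\begin{definition}
A \emph{decision rule} consists of three pairwise disjoint compact sets $K_0,K_+,K_-\subset\R^m$ with $0\in K_0=-K_0$ and $K_-=-K_+$. We denote their union by $K$.

A graph with $m$ sensors \emph{realizes} the rule if there are $c_{th},C,\rho,\vartheta>0$ and $\varsigma\in\{\pm1\}^{N_a}$ such that the following holds for all sufficiently small $\eta>0$. Let $y_{th}=c_{th}\eta^2$, $\mathbf u(0)=\underline u\mathbf 1$ and $\|\mathbf x(0)\|_\infty\le\rho\eta$. Let $\mathbf b(t)$ be continuous with $\|\mathbf b(t)-\eta(\beta,\mathbf 0)\|_\infty\le\rho\eta$ for all $t$. Then:
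\begin{itemize}
\item if $\beta\in K_0$, the input is \emph{rejected}: $\sup_t\|\mathbf x(t)\|_\infty\le C\eta$;
\item if $\beta\in K_\pm$, it triggers a \emph{cascade}: for every agent $i$, $\liminf_{t\to\infty}\pm\varsigma_ix_i(t)\ge\vartheta$.
\end{itemize}
We require agreement, $\varsigma=\mathbf 1$, if $\gamma>0$, and disagreement, $\varsigma\neq\pm\mathbf 1$, if $\gamma<0$.
\end{definition}

The symmetry of a rule is forced by the symmetry $(\mathbf x,\mathbf b)\mapsto(-\mathbf x,-\mathbf b)$ of \eqref{eq:model}. Since $\vartheta$ does not depend on $\eta$, a cascade makes every opinion much larger than the input and brings every attention close to $\bar u$. Changing $y_{th}$ dilates the realized rule in proportion to $\sqrt{y_{th}}$. The \emph{domination condition} on a rule is
\begin{equation}\tag{D}\label{eq:D}
\beta\in K_+,\quad\beta'\in K,\quad\beta'\ge|\beta|\quad\Longrightarrow\quad\beta'\in K_+.
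\end{equation}

\section{Rescaling and Groups of Agents}\label{sec:scale}

Our graphs depend on a large integer $L$, and no two sensors are adjacent. We index sensors by $j$ and other agents by $i,l$. Measure time in units of $1/d$ and put
\begin{gather*}
x_i=\frac{\eta\xi_i}{dL},\quad x_j=\frac{\eta\xi_j}{d},\quad \mathbf u=u_c\mathbf a,\quad y_{th}=\frac{\eta^2}{d^2L},\\
b_i=\eta e_i/L,\quad b_j=\eta(\beta_j+e_j),\quad \tau=d\tau_u,\\
\kappa=|\gamma|\eta/d,\quad\chi=u_c|\gamma|L/d,\quad\alpha'=\alpha/|\gamma|.
\end{gather*}
With $\sigma(z)=\tanh(\kappa z)/\kappa$, system \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot\xi_i&=-\xi_i+\chi a_i\sigma(\phi_i)+e_i,\qquad\tau\dot a_i=-a_i+h(y_i),\\
\dot\xi_j&=-\xi_j+\beta_j+L^{-1}\chi a_j\sigma(\phi_j)+e_j,
\end{aligned}
\end{equation}
where all attentions lie in $[\ua,\bar a]$ and
\begin{align*}
\phi_i&=\tfrac1L\big(\alpha'\xi_i+s\textstyle\sum_{l\sim i}\xi_l\big)+s\sum_{j\sim i}\xi_j,\\
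y_i&=\tfrac1L\big(\xi_i^2+\textstyle\sum_{l\sim i}\xi_l^2\big)+L\sum_{j\sim i}\xi_j^2,\\
\phi_j&=\alpha'\xi_j+\tfrac sL\textstyle\sum_{l\sim j}\xi_l.
\end{align*}
Note that $|\sigma(z)|\le\min(|z|,1/\kappa)$ and $|\sigma(z)-z|\le\kappa^2|z|^3$.

For disjoint groups of agents $P$ and $Q$, we say that $P$ \emph{reads} $Q$ with weight $w$ if each agent of $P$ has $wL$ neighbors in $Q$ and each agent of $Q$ has $wL|P|/|Q|$ neighbors in $P$. Such a link exists when these numbers are integers and $wL\le|Q|$: assign to the agents of $P$ consecutive blocks of $Q$, cyclically. Its adjacency matrix has norm $wL\sqrt{|P|/|Q|}$. Necessarily $Q$ also reads $P$, with the \emph{reverse weight} $w|P|/|Q|$. A group reads itself with weight $w$ if it carries a $wL$-regular graph.

We fix $\ua<a_-<1<a_+<\bar a$, rational numbers $0<z_-<1<z_+$, and $\zeta,c_0\in(0,1/2)$ such that
\begin{gather}
h(3z_-^2)<a_-,\qquad h(z_+^2)>a_+,\label{eq:levels}\\
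a_+\tanh((1-\zeta)v)\ge(1+2\zeta)v\quad\text{for }0\le v\le c_0.\label{eq:growth}
\end{gather}
Finally, let $\eps_1=(1-a_-)z_-$, so that
\begin{equation}\label{eq:quiet}
a_-(z_-+\eps_1)<z_-.
\end{equation}

\section{Feedforward Attention: Separation of Inputs}\label{sec:tree}

In this section we fix a decision rule and study an idealization of \eqref{eq:scaled} in which influence travels in one direction. A \emph{tree} is a finite rooted tree in which each vertex $q$ has a weight $w_q>0$, the root has weight $1$, and each leaf has a label in $\{1,\dots,m\}$. Each vertex carries a signal $g_q(t,\beta)$ that starts at $0$. A leaf $q$ with label $j$ obeys
\[
\dot g_q=-g_q+s\,a^\infty(t)(1-e^{-t})\beta_j,
\]
where $a^\infty(t)=\bar a-(\bar a-\ua)e^{-t/\tau}$. Any other vertex $p$ obeys
\[
\dot g_p=-g_p+sa_p\sum w_qg_q,\quad\tau\dot a_p=-a_p+h\Big(\sum w_qg_q^2\Big),
\]
with $a_p(0)=\ua$ and sums over the children of $p$.

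These are stable scalar filters in series, and $h$ is Lipschitz. Hence each signal is bounded on $[0,\infty)\times K$ and depends continuously, in the supremum norm, on the weights and signals of its children. It converges exponentially, uniformly on $K$, to an odd function $f_q(\beta)$. At a leaf $f_q=s\bar a\beta_j$, and elsewhere
\begin{equation}\label{eq:node}
f_p=s\,h\Big(\sum w_qf_q^2\Big)\sum w_qf_q.
\end{equation}
Let $\F\subset C(K)$ be the uniform closure of the limit functions at roots of trees. It is closed under \eqref{eq:node}.

\begin{lemma}[Sums and Modulation]\label{lem:cone}
$\F$ is a convex cone with $s\F=\F$, and it contains the coordinate functions. If $f,g\in\F$, then $f\,h(g^2)\in\F$.
\end{lemma}
\begin{proof}
Take finitely many $f_q\in\F$ and $c_q>0$. Applying \eqref{eq:node} to $f_q$ alone with weight $\nu/\ua$ gives $\nu(sf_q+O(\nu))$. A further application with weight $1/\ua$ gives $\nu(f_q+O(\nu))$. Now combine either family by \eqref{eq:node} with weights $c_q/(\ua\nu)$. The argument of $h$ is $O(\nu)$, so as $\nu\to0$ we obtain $\sum c_qf_q$ and $s\sum c_qf_q$, respectively. The leaves then supply the coordinates. Finally, \eqref{eq:node} applied to $\nu f$ and $g/\nu$ with weights $1/\nu$ and $\nu^2$ gives $s\,h(\nu f^2+g^2)(f+\nu g)$, which tends to $sf\,h(g^2)$.
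\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\beta,\beta'\in K$ with $\beta\ne0$ and $\beta'\ne\pm\beta$. If $s=1$, assume also that neither $\beta'\ge|\beta|$ nor $-\beta'\ge|\beta|$. Then $|g(\beta)|>|g(\beta')|$ for some $g\in\F$.
\end{lemma}
\begin{proof}
Suppose that the convex cone $\mathcal C=\{(g(\beta),g(\beta')):g\in\F\}$ lies in $\{(v,v'):|v|\le|v'|\}$.

Assume first that $v'$ takes both signs on $\mathcal C$. Two points with opposite signs of $v'$ have a positive combination with $v'=0$, and this combination must be the origin. So $\mathcal C$ lies in a line $v=cv'$. Then $\beta=c\beta'$ and $0<|c|<1$. Let $g$ be a coordinate that is nonzero at $\beta'$. Since $h$ is strictly increasing, $g\,h(g^2)$ gives a point of $\mathcal C$ off the line, a contradiction.

Hence $v'$ has one weak sign on $\mathcal C$. If $s=1$, the coordinates give $\beta'\ge|\beta|$ or $-\beta'\ge|\beta|$. If $s=-1$, then $\mathcal C=-\mathcal C$, so $\mathcal C=\{0\}$ and $\beta=0$. Both cases are excluded.
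\end{proof}

The next two results follow the covering argument of the Stone--Weierstrass theorem, with attention supplying the cutoff functions.

\begin{lemma}[Gating]\label{lem:gate}
Let $\beta\in K$ and let $H\subset K$ be compact and nonempty. Suppose that each $\beta'\in H$ admits $g\in\F$ with $|g(\beta)|>|g(\beta')|$. Then $\beta$ has a neighborhood $\mathcal U$ in $K$ with the following property. For every $\nu>0$ there is $\omega:K\to[0,1]$ such that $\omega\F\subset\F$, $\omega\ge1/2$ on $\mathcal U$, and $\omega\le\nu$ on $H$.
\end{lemma}
\begin{proof}
By scaling and compactness there are $g_1,\dots,g_J\in\F$ and $c>0$ such that $\min_\iota|g_\iota|\le1-c$ on $H$ and $\min_\iota|g_\iota|\ge1+c$ on a neighborhood $\mathcal U$ of $\beta$. The map $\Psi(v)=v\,h(v^2)/h(1)$ preserves $\F$. Its iterates $\Psi^N$ tend uniformly to $0$ on $|v|\le1-c$, and to infinity in modulus on $|v|\ge1+c$. Choose an integer $b$ with $(\ua/\bar a)^b<\nu$ and put
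\[
\omega=\prod_{\iota=1}^J\Big(h\big(\Psi^N(g_\iota)^2\big)/\bar a\Big)^b.
\]
Lemma~\ref{lem:cone} gives $\omega\F\subset\F$, and both bounds hold for large $N$.
\end{proof}

A correct limit function is not enough, because a transient could start the wrong cascade. We will also need to rule out cancellation when a cascade travels back to the sensors. For this purpose let $\Pi_q$ be the product of $\bar aw_p$ over all vertices $p$ on the path from $q$ to the root, ends included.

\begin{proposition}[Decision Signal]\label{prop:tree}
Suppose that $s=-1$ or that \eqref{eq:D} holds. For all $\eps,F_0,\Lambda>0$ there is a tree with rational weights and root signal $g$ such that:\\
\textbf{A.} $|g(t,\beta)|\le\eps$ for all $t\ge0$ and $\beta\in K_0$.\\
\textbf{B.} $|g(t,\beta)-F(\beta)\Phi(t)|\le\eps$ for all $t\ge0$ and $\beta\in K_+$, where $F\ge F_0$ on $K_+$ and $\Phi$ increases continuously from $0$ to $1$.\\
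\textbf{C.} Each label is carried by a leaf $q$ with $\Pi_q>\Lambda\sum\Pi_{q'}$, the sum being over the other leaves with that label.
\end{proposition}
\begin{proof}
\emph{Limit function.} Let $\beta\in K_+$. If $s=1$, then $\beta$ has a positive entry, since otherwise $|\beta|=-\beta\in K_-$ contradicts \eqref{eq:D}. So there is $f\in\F$ with $f(\beta)>0$ that is a coordinate, or possibly minus a coordinate if $s=-1$. Put
\[
H=K_0\cup\{\beta'\in K_+:f(\beta')\le0\}.
\]
Every $\beta'\in H$ satisfies the hypotheses of Lemma~\ref{lem:sep}. Indeed $\beta'\ne\pm\beta$. If $s=1$, then by \eqref{eq:D} the inequality $\beta'\ge|\beta|$ would give $\beta'\in K_+$ with $f(\beta')>0$, and $-\beta'\ge|\beta|$ would give $\beta'\in K_-$.

Apply Lemma~\ref{lem:gate}, and shrink $\mathcal U$ so that $f\ge f(\beta)/2$ on it. Then $\omega f\in\F$ is at least $f(\beta)/4$ on $\mathcal U$, at least $-\nu\|f\|_\infty$ on $K_+$, and at most $\nu\|f\|_\infty$ in modulus on $K_0$. Cover $K_+$ by finitely many such neighborhoods, which do not depend on $\nu$. Add the corresponding functions, multiply by a large constant, and then take $\nu$ small. Approximating the result, we obtain a tree whose limit function $F$ satisfies $F\ge F_0$ on $K_+$ and $|F|\le\eps/2$ on $K_0$. Let $\tilde g$ be its root signal.

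\emph{Transients.} Add a path of $N$ vertices above the root, with $N$ even. Give the old root the weight $\nu/\ua$, the next $N-2$ vertices the weight $1/\ua$, and the child of the new root the weight $1/(\ua\nu)$. All new arguments of $h$ are $O(\nu)$. As $\nu\to0$, the new root signal therefore converges uniformly to the convolution $\Gamma_N*\tilde g$, where $\Gamma_N(t)=t^{N-1}e^{-t}/(N-1)!$. With $\Phi(t)=\int_0^t\Gamma_N$,
\[
|\Gamma_N*\tilde g-F\Phi|\le\|\Gamma_N\|_\infty\int_0^\infty|\tilde g-F|\,dt=O(N^{-1/2}).
\]
Taking $N$ large, then $\nu$ small, and then nearby rational weights, we get $|g-F\Phi|\le\eps/4$ on $[0,\infty)\times K$.

\emph{Dominant leaves.} For each label, attach to the root a path that starts at a new leaf with that label and continues through $N'$ vertices of weight $1$. Give the leaf a rational weight $\nu'$ so small that its parent's signal is bounded by $z_-$. By \eqref{eq:levels}, the later vertices of the path have attention below $a_-$. The signal delivered to the root is thus at most $a_-^{N'-1}z_-$, whereas the new leaf has $\Pi_q=\nu'\bar a^{N'+2}$. For large $N'$ we obtain C and change $g$ by at most $\eps/4$.
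\end{proof}

\section{Undirected Networks: Cascades and Realizable Decision Rules}\label{sec:main}

We now turn the tree into an undirected graph. In the four lemmas of this section we assume that $s=-1$ or that \eqref{eq:D} holds. Choose $\eps>0$ such that, with $\delta=\eps/(1-a_-)$,
\begin{equation}\label{eq:eps}
2\bar a\delta+\eps\le\eps_1/2.
\end{equation}
Take the tree of Proposition~\ref{prop:tree} for this $\eps$, for $F_0=2+4z_+/\ua^2$, and for $\Lambda=4\bar a/c_0$. Let $\ell(q)$ be the depth of $q$, the root having depth $1$, and let $D$ be the largest depth.

The graph has a \emph{core}, which is a complete bipartite graph on groups $T,T'$ of $L$ agents each. We treat $T$ as the parent of the root, at depth $0$. Each vertex $q$ becomes a group $V_q$ of $k^{\ell(q)}L$ agents. The parent group reads $V_q$ with weight $w_q$, so the reverse weight is $w_q/k$. Sensor $j$ is adjacent to all agents of all leaves with label $j$. This graph exists and is connected when $k$ is a large integer and $L$ is suitably divisible.

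We choose $k$ large, then $L$ large, then $\rho$ small, and finally $\eta$ small. We write $o(1)$ for a quantity that can be made arbitrarily small in this way, uniformly in $t$, in $\beta\in K$, and in the admissible disturbances and initial states. A \emph{constant} is independent of all of these. The terms $e_i,e_j$ and the initial opinions in \eqref{eq:scaled} are $o(1)$. The core has extreme eigenvalues $\pm L$, and the remaining edges have norm $O(L/\sqrt k+\sqrt{k^DL})$. Hence $\chi=1+o(1)$.

Put $\varsigma_i=s^{\ell+1}$ at depth $\ell$, $\varsigma_i=1$ on $T'$, and $z_i=\varsigma_i\xi_i$. In these variables all edges between non-sensors are cooperative. Let $\mu(t)$ be the minimum of $z_i(t)$ over the core. Let $Z(t)$ be the maximum of $|z_i|$ over the core and over $[0,t]$.

\begin{lemma}[Tracking]\label{lem:track}
\textbf{A.} There is a constant $B$ such that every rescaled opinion outside the core has modulus at most $B+o(1)Z(t)$ at every time $t$.\\
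\textbf{B.} Let $R$ be a constant. As long as $Z(t)\le R$, we have $\xi_i=g_q+o(1)$ for all $q$ and all $i\in V_q$.
\end{lemma}
\begin{proof}
Let the vector $X(t)$ list the maximum of $|\xi|$ over $[0,t]$ for each sensor and each group $V_q$. From \eqref{eq:scaled} and $|\sigma(z)|\le|z|$,
\[
X\le O(1)\mathbf 1+(\mathcal N+o(1))X+o(1)Z\mathbf 1.
\]
The constant matrix $\mathcal N\ge0$ accounts for the influence of sensors on leaves and of children on parents. All other coefficients are $O(1/k+k^D/L)$. Since $\mathcal N$ is nilpotent, $\mathcal I-\mathcal N-o(1)$ has a bounded nonnegative inverse. This proves A.

If $Z\le R$, all rescaled opinions are bounded by A. Hence $\xi_j=(1-e^{-t})\beta_j+o(1)$. Moreover, dropping parent and self terms and replacing $\chi\sigma(\phi_i)$ by $\phi_i$ costs $o(1)$. Let $i$ belong to a leaf with label $j$, and fix $\nu\in(0,1)$. If $|\beta_j|>\nu$, then $y_i\ge L\nu^4/9$ for $t\ge\nu$, so $a_i=a^\infty+O(\nu)+o(1)$. Consequently
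\[
a_i\xi_j=a^\infty(1-e^{-t})\beta_j+O(\nu)+o(1),
\]
and this is trivially true when $|\beta_j|\le\nu$. As $\nu$ is arbitrary, B holds at the leaves. It follows at the other vertices by induction, since $h$ is Lipschitz and the filters do not increase uniform errors.
\end{proof}

For a core agent $i$, let $\hat z_i$ be the average of $z$ over the opposite side of the core. We always have $y_i\ge\hat z_i^2$. While $Z$ is bounded by a constant, Lemma~\ref{lem:track}B gives
\begin{equation}\label{eq:core}
\begin{aligned}
\dot z_i&=-z_i+a_i\big(\hat z_i+g\,1_{i\in T}\big)+o(1),\\
y_i&\le Z^2+g^2+o(1).
\end{aligned}
\end{equation}

\begin{lemma}[Rejection and Ignition]\label{lem:ignite}
\textbf{A.} If $\beta\in K_0$, then $Z\le z_-$ for all time.\\
\textbf{B.} For every constant $R$ there are constants $t_2,R'$ such that, if $\beta\in K_+$, then $\mu(t_2)>R$, $Z(t_2)\le R'$, and $a_i(t_2)>a_+$ on the core.
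\end{lemma}
\begin{proof}
On an initial interval on which $|g|\le\eps_1$, the bounds $|z_i|\le z_-$ and $a_i\le a_-$ persist on the core, by \eqref{eq:levels}, \eqref{eq:quiet} and \eqref{eq:core}. This proves A.

By Lemma~\ref{lem:track}A and Gr\"onwall's inequality, $Z$ is bounded by a constant on any initial interval of constant length. So \eqref{eq:core} holds on such intervals, and it suffices to find $t_2$. Define $t_1$ by $F(\beta)\Phi(t_1)=\eps_1/2$. On $[0,t_1]$ we have $-\eps\le g\le\eps_1$, so $a_i\le a_-$. Since $a_-(\delta+\eps)<\delta$, the bound $z_i\ge-\delta$ persists on this interval.

After $t_1$ we have $g\ge2\bar a\delta$ by \eqref{eq:eps}. The bounds $z_i\ge-\delta$ on $T$ and $z_i\ge-2\bar a\delta$ on $T'$ then persist for any attention, since at an equality \eqref{eq:core} gives $\dot z_i\ge\delta-o(1)$.

Once $\Phi\ge1/2$, it follows that $\hat z_i+g\ge2z_+/\ua^2$ on $T$. After successive constant delays we obtain $z_i>3z_+/(2\ua)$ on $T$, then $z_i>z_+$ on $T'$, and then $a_i>a_+$ on the core. From that time $\dot\mu\ge(a_+-1)\mu-o(1)$ almost everywhere, so $\mu$ exceeds $R$ after a further constant delay.
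\end{proof}

When the core becomes large, tracking fails, and signals that return through the sensors may oppose it. The next lemma shows that they cannot stop it.

\begin{lemma}[Escape]\label{lem:escape}
If $\beta\in K_+$, then $\liminf_{t\to\infty}\kappa\mu(t)\ge c_0$.
\end{lemma}
\begin{proof}
Note that $\kappa Z\le2\bar a$ at all times. Apply Lemma~\ref{lem:ignite}B with $R=\max(z_+,2B/\zeta)$, and define the constants
\begin{gather*}
c_*=\ua\tanh(3\bar a)/(12\bar a),\qquad c^*=2\bar a,\\
\Theta=\max(R'/R,\,c^*/c_*),\qquad C_0=2\bar a\Theta^3/c_0.
\end{gather*}
Consider the maximal interval starting at $t_2$ on which $\mu\ge R$ and $Z\le2C_0\mu$. On it the core has $a_i>a_+$, and Lemma~\ref{lem:track}A gives $|\varsigma_i\phi_i-\hat z_i|\le\zeta\mu$.

By \eqref{eq:growth}, an agent attaining the minimum has $\dot z_i\ge\zeta\mu$ whenever $\kappa\mu\le c_0$. Thus $\min(\kappa\mu,c_0)$ is nondecreasing on the interval. In particular $\mu>R$, and $\mu(t')\le(2\bar a/c_0)\mu(t)$ for $t_2\le t'\le t$.

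Since $\kappa|\phi_i|\le3\bar a$, we can also write $\dot z_i=-z_i+c_i(t)\hat z_i$ with $c_i\in[c_*,c^*]$. Let $\bar z,\bar c$ and $\bar z',\bar c'$ denote averages over $T$ and $T'$. For $i\in T$,
\[
\frac{d}{dt}\frac{\bar z}{\bar z'}=\bar c-\bar c'\Big(\frac{\bar z}{\bar z'}\Big)^2,\qquad
\frac{d}{dt}\frac{z_i}{\bar z}=\frac{\bar z'}{\bar z}\Big(c_i-\bar c\,\frac{z_i}{\bar z}\Big),
\]
and symmetrically on $T'$. These ratios start in $[1/\Theta,\Theta]$ and cannot leave it. Therefore $z_i\le\Theta^3\mu$ on the core, and $Z\le C_0\mu$.

Both defining inequalities remain strict, so the interval is $[t_2,\infty)$. The growth estimate for $\mu$ now proves the lemma.
\end{proof}

\begin{lemma}[Spread to All Agents]\label{lem:spread}
There are signs $\varsigma_j$ for the sensors, equal to $1$ if $s=1$, and $\vartheta>0$ independent of $\eta$, such that for $\beta\in K_+$ every entry of $\operatorname{diag}(\varsigma)\mathbf x(t)$ has lower limit at least $\vartheta$.
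\end{lemma}
\begin{proof}
Put $Y_i=\kappa k^\ell z_i$ at depth $\ell$. The sensors satisfy $\kappa|\xi_j|=O(\kappa+1/L)$, so $\kappa k^D\xi_j=o(1)$. For $i\in V_q$, let $\hat Y_i$ be the average of $Y$ over its neighbors in the parent group. Then
\[
\kappa k^{\ell(q)}\varsigma_i\phi_i=w_q\hat Y_i+O(1/k)\max_l|Y_l|+o(1).
\]
In these variables influence runs from the core to the leaves. Since $|Y_i|\le2\bar a$ on $T$, the argument of Lemma~\ref{lem:track}A bounds all $Y_i$ by a constant. Hence $\kappa\phi_i=O(1/k)$, and
\[
\dot Y_i=-Y_i+a_iw_q\hat Y_i+o(1).
\]
Suppose that $\liminf\hat Y_i$ is at least a positive constant. Then so is $\liminf Y_i$. Since $y_i\ge Y_i^2/(\kappa^2k^{2D}L)$ and $\eta$ is chosen last, $\liminf a_i=\bar a-o(1)$. Starting from Lemma~\ref{lem:escape}, induction on depth gives, for $i\in V_q$,
\[
c_0\Pi_q-o(1)\le\liminf Y_i\le\limsup Y_i\le2\bar a\Pi_q+o(1).
\]

For a sensor, $\kappa\phi_j=\sum_qs^{\ell(q)}\bar Y_q+o(1)$, where $q$ runs over the leaves with label $j$ and $\bar Y_q$ is the average over $V_q$. Let $q$ be the dominant leaf of Proposition~\ref{prop:tree}C, and put $\varsigma_j=s^{\ell(q)}$. By the choice of $\Lambda$, eventually $\varsigma_j\kappa\phi_j\ge c_0\Pi_q/4$. So \eqref{eq:scaled} gives
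\[
\liminf\varsigma_j\kappa\xi_j\ge L^{-1}\chi\ua\tanh(c_0\Pi_q/4)-O(\kappa).
\]
The lemma follows because $x_i=\kappa\xi_i/(|\gamma|L)$ and $x_j=\kappa\xi_j/|\gamma|$.
\end{proof}

\begin{theorem}[Realizable Decision Rules]\label{thm:main}
Consider \eqref{eq:model} with any fixed $d,\tau_u>0$, $\alpha\ge0$, $\gamma\ne0$, $n\ge1$ and $0<\ua<1<\bar a$. With decision rules and realization as defined in Section~\ref{sec:model}, the following hold.\\
\textbf{A. Agreement cascades.} If $\gamma>0$, a decision rule is realized by some connected undirected graph if and only if it satisfies \eqref{eq:D}.\\
\textbf{B. Disagreement cascades.} If $\gamma<0$, every decision rule is realized by some connected undirected graph.
\end{theorem}
\begin{proof}
For sufficiency, use the graph above with $c_{th}=1/(d^2L)$. Inputs in $K_0$ are rejected by Lemmas~\ref{lem:ignite}A and \ref{lem:track}A. Inputs in $K_+$ trigger a cascade by Lemma~\ref{lem:spread}, and $K_-$ follows by symmetry. If $s=1$ then $\varsigma=\mathbf 1$, and if $s=-1$ the two sides of the core disagree.

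For necessity, let $\gamma>0$ and let a graph realize the rule. Take $\beta\in K_+$ and $\beta'\in K$ with $\beta'\ge|\beta|$. Let $(\mathbf x,\mathbf u)$ and $(\mathbf x',\mathbf u')$ be the corresponding undisturbed solutions from rest. Then $\mathbf x'\ge0$, and the right derivative of $|x_i|$ satisfies, for every agent,
\[
D^+|x_i|\le-d|x_i|+u_i\tanh\Big(\alpha|x_i|+\gamma\sum_{l\sim i}|x_l|\Big)+b_i'.
\]
The attention equation depends on $\mathbf x$ only through $|\mathbf x|$. So $(|\mathbf x|,\mathbf u)$ is a subsolution of \eqref{eq:model} with input $\mathbf b'$. On $\{\mathbf x\ge0,\mathbf u\ge0\}$ the vector field is locally Lipschitz, and each component is nondecreasing in the other variables. For such systems a subsolution stays below the solution with the same initial value \cite{Wal}. Thus $\mathbf x'\ge|\mathbf x|$, and $\liminf x_i'\ge\vartheta$ for all small $\eta$. This excludes $\beta'\in K_0\cup K_-$.
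\end{proof}

\begin{corollary}\label{cor:examples}
\textbf{A.} For every odd $m$, some cooperative network answers each $\beta\in\{\pm1\}^m$ with an agreement cascade of sign $\beta_1\beta_2\cdots\beta_m$.\\
\textbf{B.} Some competitive network with one sensor cascades for $\beta=1$, rejects $\beta=2$, and cascades to the opposite pattern for $\beta=3$. No cooperative network does so.
\end{corollary}
\begin{proof}
In A take $K_0=\{0\}$. Condition \eqref{eq:D} only requires $\mathbf 1\in K_+$, which holds. In B take $K_0=\{0,\pm2\}$ and $K_+=\{1,-3\}$, which violates \eqref{eq:D}.
\end{proof}

For $m=3$, the network of Corollary~\ref{cor:examples}A agrees on the positive option for $\beta=(1,-1,-1)$ and on the negative option for $\beta=(1,1,-1)$. No threshold on a weighted sum of the inputs computes this parity. With constant attention a cooperative network is monotone in its input, so the effect is due to attention feedback. It occurs however narrow the attention range is, and however close $\underline u/u_c$ is to $1$. This is consistent with local analysis as in \cite{BSFL}, where the graph is fixed before $\underline u$ approaches $u_c$. It shows that the centrality criterion cannot hold uniformly over graphs.

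\section{Recurrent Attention: Oscillations and Hardness of Cascade Prediction}\label{sec:hard}

In Section~\ref{sec:main} signals pass from larger groups to smaller ones, so the graph grows exponentially with depth and no loop can be closed. In this section a small group controls a large one through its attention, which removes both restrictions. We take the model parameters rational and, until the end of the last proof, $\gamma>0$. There are no sensors, and the network starts at rest. The inputs $e_i$ are constant in time and on each group, so the agents of a group $P$ share one state $(\xi_P,a_P)$.

A \emph{circuit} consists of $M$ gates, one of which is the \emph{output}. Gate $g$ has at most three input gates $g'$, with weights $w_{gg'}$ from a fixed finite set of positive rationals. Cycles are allowed. A gate is \emph{fast}, with rate $\lambda_g=1$, or \emph{slow}, with a small rational rate $\lambda_g=\lambda$. Put $c=1/(\bar a-\ua)$ and $W=4z_+/\ua$. In this section $\eps$ is a fixed positive rational with $\eps\le10^{-6}$ and $4W\eps\le\eps_1$.

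The graph of the circuit is given in Table~\ref{tab}. We take $k=k_0M^2$, $L=L_0k^{15}$ and $\kappa=L^{-10}$, where the even constant $L_0$ clears all denominators. Now $o(1)$ refers to $k_0\to\infty$, uniformly in the circuit and in time. The links between distinct groups have total norm $O(ML/\sqrt k)$, and the largest degree within a group is $L$. So again $\chi=1+o(1)$.

\begin{table}[t]
\caption{Three groups for each gate $g$, and three shared groups.}\label{tab}
\centering
\begin{tabular}{c|c|c|l}
Group&Size$/L$&Input $e$&Groups read (weight)\\\hline
$P_g$&$k^{12}$&$\eps+c\bar a$&$E$ $(ck)$, $R_{g'}$ $(w_{gg'}k^{-6})$\\
$Q_g$&$k^{11}$&$0$&$P_g$ $(\lambda_g/\bar a)$, $U$ $(k^{-3})$,\\
&&&$Q_g$ $((1-\lambda_g)/\bar a)$\\
$R_g$&$k^{4}$&$0$&$Q_g$ $(k^3/\bar a)$, $U$ $(k^{-3})$\\
$T$&$k^{4}$&$0$&$T$ $(1)$, $Q_{\rm out}$ $(W)$\\
$E$&$k^{16}$&$-1/k$&reverse weights only\\
$U$&$k^{16}$&$k^2$&reverse weights only
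\end{tabular}
\end{table}

Define $\varphi(y)=\eps+1/(1+y^n)$ and the gate variables
\[
v_g=\eps+c(\bar a-a_{P_g}),\ \ p_g=\xi_{P_g},\ \ q_g=\xi_{Q_g},\ \ r_g=k^{-3}\xi_{R_g}.
\]

\begin{lemma}[One-Way Gates]\label{lem:oneway}
Fix $z_*>0$, and put $C=2+c\bar a$. If $\lambda$ is small and then $k_0$ is large, the following hold.\\
\textbf{A.} At all times $\xi_E\ge-2/k$, and all other opinions are nonnegative.\\
\textbf{B.} As long as $\xi_T\le z_*$, we have $\xi_E\le0$, $\xi_U\le2k^2$ and $p_g,q_g,r_g\le C+2$, and slow gates have $q_g\le2C\lambda t$. Moreover, for $t\ge\lambda^{-1/2}$, with errors at most $\lambda^2$,
\begin{equation}\label{eq:gate}
\begin{aligned}
\tau\dot v_g&=-v_g+\varphi\Big(\sum w_{gg'}r_{g'}^2\Big),&\dot p_g&=v_g-p_g,\\
\dot q_g&=\lambda_g(p_g-q_g),&\dot r_g&=q_g-r_g.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Consider the region where $\xi_E\ge-k^{-1}-k^{-2}$ and all other opinions are nonnegative. On its face for $E$ we have $\dot\xi_E\ge k^{-2}-O(1/L)>0$. At $p_g=0$ we have $\dot p_g\ge\eps-o(1)>0$. The other groups are not adjacent to $E$. So the region is invariant, which proves A.

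Next consider the bounds $\xi_E\le0$, $\xi_U\le2k^2$, $p_g\le C$, $q_g\le C+1$, $r_g\le C+2$. Under these bounds and $\xi_T\le z_*$, the reverse weights act as follows.
\begin{itemize}
\item $P_g$ reads $Q_g$ with weight $O(1/k)$, which adds $O(1/k)$ to both $\phi_{P_g}$ and $y_{P_g}$.
\item $Q_g$ reads $R_g$ with weight $k^{-4}/\bar a$, and $Q_{\rm out}$ reads $T$ with weight $Wk^{-7}$. These add $O(1/k)$ to $\phi_{Q_g}$.
\item $R_{g'}$ reads at most $M$ groups $P_g$ with weights $O(k^2)$, which adds $O(M/k)$ to $k^{-3}\phi_{R_{g'}}$.
\item $E$ reads $P_g$ with weight $ck^{-3}$, and $U$ reads $Q_g,R_g$ with weights $k^{-8},k^{-15}$. So $k\phi_E$ and $\phi_U$ are $o(1)$.
\end{itemize}
Also $U$ adds $O(1/k)$ to $\phi_{Q_g}$ and $\phi_{R_g}$. Thus
\begin{align*}
\phi_{P_g}&=ck\xi_E+o(1),\qquad y_{P_g}=\textstyle\sum w_{gg'}r_{g'}^2+o(1),\\
\bar a\phi_{Q_g}&=\lambda_gp_g+(1-\lambda_g)q_g+o(1),\\
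\bar ak^{-3}\phi_{R_g}&=q_g+o(1),
\end{align*}
and replacing $\sigma$ by the identity costs $o(1)$. Since attention is at most $\bar a$, none of the bounds can be crossed, and $\dot q_g\le2C\lambda_g$.

Finally, $k\xi_E=-1+e^{-t}+o(1)$ and $\xi_U\ge k^2(1-e^{-t})$. The latter gives $y_{Q_g},y_{R_g}\ge k/4$ for $t\ge1$, so these groups have attention $\bar a-O(e^{-t/\tau})-o(1)$. Substitution yields \eqref{eq:gate} with errors $O(e^{-t/(1+\tau)})+o(1)$, where the implied constant does not depend on $\lambda$.
\end{proof}

The system \eqref{eq:gate} is directed although the graph is not. We program it with standard latches and a ring oscillator of the type studied in \cite{GP}.

\begin{lemma}[Simulation]\label{lem:sim}
Fix $z_*>0$ and a deterministic polynomial-space Turing machine. There are constants $\lambda,k_0$, and a polynomial-time map from words to circuits, with the following properties as long as $\xi_T\le z_*$. The circuit simulates the machine on the word, each step taking a time between two positive constants. It has $q_{\rm out}\le4\eps$ before the accepting step, if any, and $q_{\rm out}\ge1/2$ from a constant time after it. Some $q_g$ crosses the interval $[0.48,0.52]$ in every step.
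\end{lemma}
\begin{proof}
\emph{Logic.} Call $r_g$ \emph{low} if $r_g\le4\eps$ and \emph{high} if $r_g\ge1/4$. Unless stated otherwise, gates are fast and have weights $w=16/\eps$. If some input is high, the drive $\varphi$ lies in $I_0=[\eps,2\eps]$, whatever the other inputs do. If all inputs are low, it lies in $I_1=[1-768\eps,1+\eps]$.

Call a fast gate \emph{settled} at $b\in\{0,1\}$ if $v_g,p_g,q_g,r_g$ are within $\eps/4,\eps/2,3\eps/4,\eps$ of $I_b$, respectively. For small $\lambda$, a gate whose drive stays in $I_b$ settles in a time independent of $\lambda$, and stays settled. Its output is then strictly low or strictly high. So the gates compute NOR. Two cross-coupled gates form a set--reset latch. It is written by holding one line high and the other low, and it keeps its bit as long as the opposing line stays low.

\emph{Comparators.} The decreasing map $\psi(x)=\varphi(wx^2)$, $x>0$, has a unique fixed point $x_*\in(4\eps,1/4)$. Wherever $\psi\in[4\eps,1/4]$,
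\[
\frac{x|\psi'|}{\psi}=2n(1+\eps-\psi)\frac{\psi-\eps}{\psi}\ge\frac98.
\]
Hence the iterates of any $x\ne x_*$ move away from $x_*$ in logarithmic distance until they leave $[4\eps,1/4]$. Afterwards they alternate between $I_0$ and $I_1$. Choose a rational $w'$ with $0.49^2w'<wx_*^2<0.51^2w'$. Take one gate of weight $w'$ followed by a sufficiently long, fixed, odd chain of inverters. By monotonicity and continuity, for small $\lambda$ its output settles high while its input is at least $0.51$, and low while its input is at most $0.49$.

We attach such a comparator to each slow gate. After the initial transient a slow gate has $r_g=q_g+O(\lambda)$. So its \emph{bit} reads $0$ while $q_g\le0.48$ and $1$ while $q_g\ge0.52$, up to a bounded delay.

\emph{Clock.} Use the slow time $\theta=\lambda t$. All fast logic below has bounded depth, so for small $\lambda$ its total delay is below $0.01$ in slow time. At $\theta_0=2\sqrt\lambda$, all slow gates still have $q_g=O(\sqrt\lambda)$, and the fast logic has had time to settle. From then on, slow gates obey $dq_g/d\theta=\tilde p_g-q_g$ with $\tilde p_g\in[-0.01,1.01]$. When the logic commands a bit, $\tilde p_g$ is within $0.01$ of it.

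Take ten slow gates with bits $b_1,\dots,b_{10}$. Command the first with $\neg b_{10}$ and each other one with the bit of its predecessor. We claim that they cross $[0.48,0.52]$ one at a time, in cyclic order, entering at times $\theta_1,\theta_2,\dots$ with
\[
0.3\le\theta_{\nu+1}-\theta_\nu\le1.1\qquad(\nu\ge0).
\]
We argue by induction. A commanded gate crosses at speed at least $0.47$, so the next gate has its new command by time $\theta_\nu+0.1$. At time $\theta_\nu$ that next gate is within $0.1$ of its old bit, because it has either never switched or had an unchanged command for time at least $2.9$. To reach the interval it must travel at least $0.38$ at speed at most $1.02$. Once commanded, it travels at most $0.49$ at speed at least $0.51$. No other command changes in the meantime, which proves the claim.

In each cycle of twenty crossings, the phase signal $b_5\wedge\neg b_6$ is high on $[\theta_5+0.1,\theta_6]$ and low outside $[\theta_5,\theta_6+0.1]$, with indices modulo $20$. The same holds for $b_8\wedge\neg b_9$ with indices $8$ and $9$. These windows are separated by at least $0.5$.

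\emph{Registers.} Encode configurations cell by cell, so that each bit of the next configuration depends on a bounded number of current bits. Arrange that halting configurations repeat and that a designated bit records acceptance. Use two registers of latches. The first phase writes the successor of register one into register two. The second phase copies register two into register one. The set and reset lines of a latch are the conjunctions of the phase with the data bit and with its negation. Throughout a window the source register is settled, so the line opposing the data stays low, even while the phase is neither low nor high. Hence each cycle performs one step, and a latch whose bit is not changed stays settled.

One more slow gate is permanently commanded with $1$. Its bit is $0$ until $\theta_0+0.3$, and $1$ from $\theta_0+1.2<\theta_5$ on. Its negation is joined by OR to the appropriate line of each latch, and this loads the initial configuration by time $\theta_0$. The output is a slow gate commanded with the acceptance bit of register one. While this bit is $0$, we have $p_{\rm out}\le3\eps$ for $\theta\ge\theta_0$, and hence $q_{\rm out}\le4\eps$. Once the bit is $1$, $q_{\rm out}$ rises above $1/2$ and stays there.
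\end{proof}

\begin{theorem}[Hardness of Cascade Prediction]\label{thm:hard}
Fix rational model parameters as in Theorem~\ref{thm:main}, with $\gamma$ of either sign. Given a connected undirected graph, a constant rational input $\mathbf b$, and rational $y_{th},\vartheta>0$, it is PSPACE-hard to distinguish the following behaviors of the solution of \eqref{eq:model} from rest.\\
\textbf{A.} $\liminf_{t\to\infty}|x_i(t)|\ge\vartheta$ for every agent, and if $\gamma>0$ all opinions are eventually positive.\\
\textbf{B.} $\|\mathbf x(t)\|_\infty\le\vartheta/100$ for all $t$, and $\mathbf x(t)$ does not converge.
\end{theorem}
\begin{proof}
Let $\gamma>0$. Under the bounds of Lemma~\ref{lem:oneway}B we have $\dot\xi_T\le C'(1+\xi_T)$, with $C'$ independent of $z_*,\lambda,k_0$. Choose $z_*$ so large that a passage of $\xi_T$ from $z_+$ to $z_*$ lasts long enough to force $a_T>a_+$, which is possible by \eqref{eq:levels}. Apply Lemma~\ref{lem:sim} to a machine for a PSPACE-complete language, and put $\vartheta=L^{-10}/\gamma$. This level corresponds to $\kappa\xi=L^{-9}$. The graph and all numbers can be written down in polynomial time.

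Suppose that the word is not accepted. Then $Wq_{\rm out}\le\eps_1$ and $Wq_{\rm out}^2\le z_-^2$ as long as $\xi_T\le z_*$. By \eqref{eq:levels} and \eqref{eq:quiet}, $\xi_T\le z_-$ for all time. So every group has $\kappa|\xi|=O(k^3L^{-10})$, which is below $L^{-9}/100$, and the clock runs forever. This is B.

Suppose that the word is accepted. At some time $\xi_T>z_+$ and $a_T>a_+$. If $\xi_T$ reaches $z_*$, this holds by the choice of $z_*$. Otherwise $q_{\rm out}\ge1/2$ eventually, so $\liminf\xi_T\ge\ua W/2-o(1)>z_+$, and it holds again. By Lemma~\ref{lem:oneway}A both inequalities then persist, with $\dot\xi_T\ge-\xi_T+\chi a_+\sigma(\xi_T)$. Thus $\liminf\kappa\xi_T\ge c_0\ge1/L$ by \eqref{eq:growth}.

Every link has weight at least $1/L$ in both directions, and the negative contributions to any $\phi_i$ or $e_i$ are $O(1)$. So if a group has $\liminf\kappa\xi\ge\omega$ with $L^{-7}\le\omega\le1$, each adjacent group has
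\[
\liminf\kappa\xi\ge\ua\omega/(2L)-O(\kappa)\ge\omega/L^2.
\]
Every group is within four links of $T$, which gives A.

If the graph is disconnected, keep one component. It meets every group and carries the same solution. It also has the same $\lambda_{max}$, because the Perron vector of the matrix of group weights lifts to a positive eigenvector on each component.

For $\gamma<0$, start from the instance for $|\gamma|$. If its graph is not bipartite, pass to the bipartite double cover, which is connected and has the same $\lambda_{max}$, and duplicate the inputs. Reversing the signs of opinions and inputs on one side gives a solution for $\gamma$. The value $u_c$ is unchanged since $\lambda_{min}=-\lambda_{max}$.
\end{proof}

\begin{corollary}
For rational model parameters with $\gamma>0$, there are undirected networks and constant inputs for which the solution from rest oscillates forever. There are also instances in which all opinions stay below $\vartheta/100$ for time $2^{N_a^{\Omega(1)}}$, and an agreement cascade to level $\vartheta$ follows.
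\end{corollary}
\begin{proof}
The first statement is case B of Theorem~\ref{thm:hard}. For the second, apply the construction to a machine that counts through all binary strings of the length of its input and then accepts.
\end{proof}

These results describe what is possible when the graph may be chosen freely, and they do not contradict the accuracy of centrality on the networks simulated in \cite{BSFL}. Theorem~\ref{thm:main} gives no bound on the number of agents, and its margins $\rho$ and $\vartheta$ depend on the graph. Theorem~\ref{thm:hard} uses graphs of polynomial size, but it assumes an exact start from rest and applies inputs to most agents. It remains open how many agents a given rule requires, and whether either theorem holds for graphs of bounded degree.

\begin{thebibliography}{11}
\bibitem{BFL} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 3, pp. 1415--1430, 2023.
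\bibitem{FBPL} A. Franci, A. Bizyaeva, S. Park, and N. E. Leonard, ``Analysis and control of agreement and disagreement opinion cascades,'' \emph{Swarm Intelligence}, vol. 15, pp. 47--82, 2021.
\bibitem{LBF} N. E. Leonard, A. Bizyaeva, and A. Franci, ``Fast and flexible multiagent decision-making,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 7, pp. 19--45, 2024.
\bibitem{BSFL} A. Bizyaeva, T. Sorochkin, A. Franci, and N. E. Leonard, ``Control of agreement and disagreement cascades with distributed inputs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021, pp. 4994--4999, arXiv:2103.14764.
\bibitem{MM} R. Moreno-Morton, A. Bizyaeva, N. E. Leonard, and A. Franci, ``Fast-and-flexible decision-making with modulatory interactions,'' arXiv:2410.00798, 2024.
\bibitem{Bel} I. X. Belaustegui, H. Sinhmar, L.-W. Kong, A. M. Hein, and N. E. Leonard, ``A continuous-time and state-space relaxation of the linear threshold model with nonlinear opinion dynamics,'' arXiv:2603.29214, 2026.
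\bibitem{SO} J. \v{S}\'{\i}ma and P. Orponen, ``Continuous-time symmetric Hopfield nets are computationally universal,'' \emph{Neural Computation}, vol. 15, no. 3, pp. 693--733, 2003.
\bibitem{SM} B. Scellier and S. Mishra, ``A universal approximation theorem for nonlinear resistive networks,'' arXiv:2312.15063, 2023.
\bibitem{Bra} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 138, pp. 67--100, 1995.
\bibitem{Wal} W. Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.
\bibitem{GP} L. Glass and J. S. Pasternack, ``Stable oscillations in mathematical models of biological control systems,'' \emph{J. Math. Biol.}, vol. 6, pp. 207--223, 1978.
\end{thebibliography}

\end{document}
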